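\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbc}{\mathbb{C}}
\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\bbbz}{\mathbb{Z}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\htwo}{\mathcal{H}^2}
\newcommand{\const}{\mathsf{C}}
\newcommand{\interpol}{\mathfrak{I}}
\newcommand{\lagrange}{\mathfrak{L}}
\newcommand{\Blocks}{\mathcal{B}}
\newcommand{\Offsets}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sharp worst-case storage bounds for translation-invariant kernel
functions on quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

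\begin{document}
\maketitle

\begin{abstract}
We consider Galerkin matrices of dimension $n$ for asymptotically smooth,
translation-invariant kernel functions on quasi-uniform boundary meshes in
$\bbbr^d$, $d\in\{2,3\}$. Every entry is to be approximated with accuracy
$2^{-\theta}$ relative to its natural scale, where
$k:=(\theta+1)^d=\Ord(n)$. The $\htwo$-matrices of B\"orm and Henningsen
achieve this with $\Ord(nk)$ units of storage, of which $\Ord(k^2\log n)$
are taken by transfer and coupling matrices.

We reduce the total to $\Ord(nk/\log^d k)$ for general basis functions, and
to $\Ord(n+k\log n)$ for piecewise polynomials of bounded degree on flat
elements. A matrix-vector multiplication takes $\Ord(nk/\log^d k)$ and
$\Ord(nk)$ arithmetic operations, respectively. In both cases the farfield
depends on the kernel only through $\Ord(k\log n)$ coefficients.

We also prove worst-case lower bounds for all formats whose coefficients
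depend continuously on the problem. The order $nk/\log^d k$ cannot be
improved for $n\geq k$, and the order $k\log n$ cannot be improved for
$n\geq k^3$.
\end{abstract}

\section{Introduction}
\label{se:introduction}

Let $\Gamma$ be the boundary of a Lipschitz domain in $\bbbr^d$,
$d\in\{2,3\}$, scaled so that $\Gamma\subseteq[0,1]^d$. If a boundary
integral operator with a translation-invariant kernel $f(x-y)$ is
discretized with test functions $(\varphi_i)_{i\in I}$ and trial functions
$(\psi_j)_{j\in J}$, we obtain the dense matrix with the entries
\begin{equation}\label{eq:matrix}
  G_{ij}:=\int_\Gamma\int_\Gamma\varphi_i(x)\,f(x-y)\,\psi_j(y)\,dy\,dx,
  \qquad i\in I,\ j\in J.
\end{equation}
We write $n:=\max\{|I|,|J|\}$.

Such matrices can be compressed by panel clustering \cite{HANO89}, by fast
multipole methods \cite{GRRO87,GRRO97,YBZ04}, or by $\htwo$-matrices
\cite{BOHA02,BO10}. These methods keep a sparse \emph{nearfield} and replace
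the remaining \emph{farfield} by low-rank blocks. An entrywise accuracy of
$2^{-\theta}$ is reached by interpolation with a rank proportional to
$k:=(\theta+1)^d$.

B\"orm and Henningsen \cite{BOHE22} showed how translation-invariance can be
used on unstructured quasi-uniform meshes. By their Theorem~3, the transfer
and coupling matrices need $\Ord(k^2\log n)$ units of storage, while the
leaf and nearfield matrices need $\Ord(nk)$. The factor $k^2$ can be
replaced by $k$ with known techniques, since coupling matrices can be
diagonalized using equispaced grids \cite{YBZ04,CCFG22}, plane waves
\cite{GRRO97}, or Fourier series \cite{ZHPS11}. This leaves the dominant
term $nk$ unchanged. Variable-order methods \cite{SA00,TA04,BOLOME05} and
wavelets \cite{DHS06} reach $\Ord(n)$ for suitable operators, but they are
designed to preserve the convergence rate of the discretization and do not
provide an arbitrary entrywise accuracy.

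In this article, we determine the worst-case storage requirements for
entrywise approximation. We assume an asymptotically smooth kernel, a
quasi-uniform mesh, and $k=\Ord(n)$. Theorem~\ref{th:total} gives the last
two rows of the following table, in which constants are omitted.
\begin{center}
\begin{tabular}{l|c|c|c}
 & total & kernel-dependent & matrix-vector\\
 & storage & farfield data & multiplication\\\hline
\cite{BOHE22} & $nk$ & $k^2\log n$ & $nk$\\
general basis functions & $nk/\log^d k$ & $k\log n$ & $nk/\log^d k$\\
polynomials on flat elements & $n+k\log n$ & $k\log n$ & $nk$
\end{tabular}
\end{center}
For $d=3$ and the usual choice $\theta\sim\log n$, the total drops from
$\Ord(n\log^3 n)$ to $\Ord(n)$ for standard boundary elements.
Theorems~\ref{th:lower_total} and~\ref{th:lower_far} show that, in the worst
case, $nk/\log^d k$ is optimal for $n\geq k$ and $k\log n$ is optimal for
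$n\geq k^3$. To our knowledge, the two bounds for the total storage with
these multiplication costs are new, and so are the lower bounds.

Our construction uses box sizes that grow doubly exponentially from level to
level, together with a separation that grows like a small power of the box
size. The expansion order then decreases geometrically towards the root, so
all levels together cost no more than a multiple of the finest one, and
nested bases are not needed. We expand in real exponentials. This makes the
coupling matrices diagonal, and it allows us to carry out a multiplication
one exponential at a time with $\Ord(n)$ auxiliary storage.

Several ingredients have predecessors. The translation-equivalent boxes are
those of the fast multipole method, used for Galerkin matrices as in
\cite{BOHE22}. Lowering the order for better separated boxes appears in
\cite{PSPS94}. Trading stored matrices for recomputation is discussed in
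\cite{YIK16}, and multipole moments of simplices are computed at constant
cost per coefficient in \cite{GKD23}. Our lower bounds use the topological
argument of DeVore, Howard and Micchelli \cite{DHM89}.

Section~\ref{se:construction} describes the approximation and proves its
accuracy. Section~\ref{se:complexity} contains the estimates for storage and
work, and Section~\ref{se:lower} contains the lower bounds. The results are
asymptotic: the constants are large, and operations are counted in exact
arithmetic.

\section{Exponential sums for translation-invariant kernel functions}
\label{se:construction}

We let $n\geq2$, $\theta\in\bbbn$, and
\[
  h:=n^{-1/(d-1)},\qquad k:=(\theta+1)^d .
\]
The maximum norm of a vector is denoted by $|\cdot|$, the Euclidean norm by
$\|\cdot\|_2$, and the $L^1(\Gamma)$-norm by $\|\cdot\|_1$. For
multi-indices, $|\alpha|_1:=\alpha_1+\dots+\alpha_d$. We use the polydiscs
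$D(z,r):=\{\zeta\in\bbbc^d:|\zeta-z|\leq r\}$. The basis functions are in
$L^1(\Gamma)$, and the integrals \eqref{eq:matrix} are assumed to exist.

\begin{assumption}[Asymptotic smoothness]\label{as:kernel}
We have $f\in C^\infty(\bbbr^d\setminus\{0\})$, and there are
$\sigma\in\bbbn$ and $\const_{as},c_0>0$ with
\[
  |\partial_\iota^\nu f(z)|\leq\const_{as}
  \frac{(\sigma-1+\nu)!\,c_0^\nu}{\|z\|_2^{\nu+\sigma}}
  \qquad\text{for all }z\neq0,\ \nu\in\bbbn_0,\ \iota\in\{1,\dots,d\}.
\]
\end{assumption}

\begin{assumption}[Quasi-uniformity]\label{as:mesh}
There are \emph{characteristic points} $x_i,y_j\in\Gamma$ and constants
$\const_{su},\const_{nd},\const_{nb}$ with the following properties.
\begin{enumerate}
\item $\supp\varphi_i\subseteq D(x_i,\const_{su}h)$ and
  $\supp\psi_j\subseteq D(y_j,\const_{su}h)$ for all $i,j$.
\item An axis-parallel cube of side $b\geq h$ contains $x_i$ for at most
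  $\const_{nd}b^{d-1}n$ indices $i$, and likewise for the points $y_j$.
\item For $h\leq b\leq1$, at most $\const_{nb}b^{-(d-1)}$ of the cubes
  $b(t+[0,1)^d)$, $t\in\bbbz^d$, contain a characteristic point.
\end{enumerate}
\end{assumption}

\begin{assumption}[Rank]\label{as:rank}
We have $k\leq\const_{kn}n$ for a constant $\const_{kn}$.
\end{assumption}

Assumptions~\ref{as:kernel} and~\ref{as:rank} are also made in
\cite{BOHE22}. Assumption~\ref{as:mesh} holds for standard bases on
shape-regular quasi-uniform meshes. It corresponds to the geometric
conditions in \cite[Section~3]{BOHE22}, except that we impose them down to
the mesh width, and not only down to boxes with about $k$ indices.

We write $X\lesssim Y$ or $X=\Ord(Y)$ if $X\leq CY$, where $C$ depends only
on $d$ and on the constants in the assumptions.

\begin{definition}[Accuracy]\label{de:accuracy}
A matrix $\widetilde G$ is \emph{$\theta$-accurate} if
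\[
  |G_{ij}-\widetilde G_{ij}|\leq2^{-\theta}\omega_{ij},\qquad
  \omega_{ij}:=\frac{\|\varphi_i\|_1\|\psi_j\|_1}{(h+|x_i-y_j|)^\sigma},
  \qquad\text{for all }i\in I,\ j\in J.
\]
\end{definition}

This is the accuracy provided by the interpolation error estimate in
\cite[Section~2]{BOHE22} for a degree proportional to $\theta$, because the
distance of two admissible boxes is $\gtrsim h+|x_i-y_j|$.

We need two facts from approximation theory. The first is a quantitative
form of Bernstein's theorem on separately analytic functions.

\begin{lemma}[Holomorphic extension]\label{le:extension}
Let $\kappa:=\min\{1/2,\,1/(4\cdot5^dc_0)\}$ and $z\in\bbbr^d\setminus\{0\}$.
The restriction of $f$ to $D(z,\kappa|z|)\cap\bbbr^d$ extends holomorphically
to a neighbourhood of $D(z,\kappa|z|)$, and the extension has modulus
$\lesssim|z|^{-\sigma}$ there.
\end{lemma}
\begin{proof}
Let $F(\xi):=f(z+\kappa|z|\xi)$ for $\xi\in[-1,1]^d$. All arguments of $f$
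have norm at least $|z|/2$, so
\[
  \frac{|\partial_\iota^\nu F(\xi)|}{\nu!}\leq
  \const_{as}(\sigma-1)!\,2^\sigma|z|^{-\sigma}
  \binom{\sigma-1+\nu}{\nu}(2\cdot5^d)^{-\nu}.
\]
If all variables but $\xi_\iota$ are fixed, $F$ is therefore given by its
Taylor series about $\xi_\iota=0$. On the disc $|\xi_\iota|\leq5^d$, this
series is bounded by $M:=\const_{as}(\sigma-1)!\,4^\sigma|z|^{-\sigma}$. The
disc contains the Bernstein ellipse with parameter $5^d$, so the $\nu$-th
Chebyshev coefficient in this variable is bounded by $2M5^{-d\nu}$
\cite[Theorem~8.1]{TR13}.

Integrating over the other variables shows that the tensor Chebyshev
coefficients of $F$ satisfy $|c_\alpha|\leq2^dM5^{-d\alpha_\iota}$ for every
$\iota$. Hence $|c_\alpha|\leq2^dM5^{-|\alpha|_1}$. The Chebyshev polynomials
satisfy $|T_\nu(\xi)|\leq3^\nu$ for complex $|\xi|\leq4/3$. Thus the
Chebyshev series of $F$ converges uniformly on $D(0,4/3)$ and is bounded by
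$5^dM$.
\end{proof}

\begin{lemma}[Interpolation in polydiscs]\label{le:interpolation}
Let $F$ be holomorphic near $D(0,1)$ with $|F|\leq M$ on $D(0,1)$, and let
$0<r\leq1/4$. Let $\interpol$ be a tensor interpolation operator of degree
$p\geq0$ whose nodes have modulus at most $r$. Nodes may be repeated, so
Taylor expansion is included. Then
$|F-\interpol F|\leq2^d(4r)^{p+1}M$ on $D(0,r)$.
\end{lemma}
\begin{proof}
In one variable, Hermite's integral formula on the unit circle
\cite[Theorem~11.1]{TR13} bounds the error on the disc of radius $r$ by
$(2r)^{p+1}(1-r)^{-p-2}M\leq(4r)^{p+1}M$. In particular, the interpolant is
bounded by $2M$ there. Now apply these bounds to
$F-\interpol F=\sum_{\iota=1}^d
\interpol_1\cdots\interpol_{\iota-1}(F-\interpol_\iota F)$.
\end{proof}

Our construction has three phases. In the first phase, we tabulate the
kernel. Let $\vartheta:=\theta+\theta_*$, where the constant
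$\theta_*\in\bbbn$ will be fixed in Lemma~\ref{le:accuracy}. Choosing a net
of bounded size in each shell $2^{-j-1}\leq|z|\leq2^{-j}$, we find a set
$Z\subseteq\bbbr^d\setminus\{0\}$ of $\Ord(\log n)$ points such that every $z$
with $h\leq|z|\leq1$ has a point $\hat z\in Z$ with
$|z-\hat z|\leq\kappa|\hat z|/16$.

For each $\hat z\in Z$, we interpolate $f$ with degree $\vartheta$ in the
tensor Chebyshev points of the cube with centre $\hat z$ and half side
$\hat r:=\kappa|\hat z|/8$. We store the coefficients of the interpolant with
respect to the monomials in $(\,\cdot-\hat z)/\hat r$, and we call the
collection of these coefficients the \emph{table}.

Let $P_z$ be the interpolant belonging to the point $\hat z$ assigned to $z$.
We have $|z|\leq2|\hat z|$ and $D(z,\kappa|z|/32)\subseteq D(\hat z,\hat r)$.
Lemmas~\ref{le:extension} and~\ref{le:interpolation} with $r=1/8$ yield
\begin{equation}\label{eq:table}
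\begin{aligned}
  |P_z|&\lesssim|z|^{-\sigma}
    &&\text{on }D(z,\kappa|z|/32),\\
  |f-P_z|&\lesssim2^{-\vartheta}|z|^{-\sigma}
    &&\text{on }D(z,\kappa|z|/32)\cap\bbbr^d.
\end{aligned}
\end{equation}

In the second phase, we partition the matrix. We choose a parameter
$a\in\bbbn$, let $\const_1:=1+2\const_{su}$ and $R_*:=512\,\const_1/\kappa$,
and define
\begin{equation}\label{eq:levels}
\begin{gathered}
  a_0:=a,\qquad a_{\ell+1}:=\lceil11a_\ell/10\rceil,\\
  b_\ell:=2^{9a_\ell}h,\qquad R_\ell:=2^{a_\ell}R_*,\qquad
  \rho_\ell:=R_\ell b_\ell,\qquad p_\ell:=\lfloor\vartheta/a_\ell\rfloor.
\end{gathered}
\end{equation}
Here $b_\ell$ is the box size, $R_\ell$ the separation, and $p_\ell$ the
expansion order. Level $0$ is the \emph{finest} level, and $\ell_{max}$ is
the first level with $\rho_\ell\geq1$. All implicit constants below are
independent of $a$.

A \emph{box} on level $\ell$ is a cube $b_\ell(t+[0,1)^d)$, which we identify
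with $t\in\bbbz^d$. Let $I_t$ and $J_t$ be the sets of indices whose
characteristic points lie in this box. We only keep boxes that contain a
characteristic point. Since $b_{\ell+1}/b_\ell$ is an integer, $t$ is
contained in its \emph{father} $\lfloor tb_\ell/b_{\ell+1}\rfloor$ on level
$\ell+1$.

Two boxes $t,s$ on level $\ell$ are \emph{close} if $|t-s|\leq R_\ell$.
Passing to the fathers does not increase $|t-s|$, so close boxes have close
fathers. On level $\ell_{max}$, all boxes are close because
$|t-s|\leq1/b_\ell\leq R_\ell$. For $\ell<\ell_{max}$, let $\Blocks_\ell$ be
the set of pairs $(t,s)$ on level $\ell$ with $I_t\times J_s\neq\emptyset$
that are not close but have close fathers. The \emph{nearfield} consists of
the pairs $(i,j)$ whose boxes on level $0$ are close. The nearfield and the
sets $I_t\times J_s$ with $(t,s)\in\Blocks_\ell$, $\ell<\ell_{max}$, form a
partition of $I\times J$.

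Let $(t,s)\in\Blocks_\ell$ and $z:=b_\ell(t-s)$. Then
$h\leq\rho_\ell<|z|\leq1$. If $x\in\supp\varphi_i$ and $y\in\supp\psi_j$ for
some $i\in I_t$ and $j\in J_s$, we have
\begin{equation}\label{eq:local}
  |x-b_\ell t|,\quad|y-b_\ell s|,\quad|x-y-z|\ \leq\ \const_1b_\ell
  =\frac{\kappa}{512}\,2^{-a_\ell}\rho_\ell .
\end{equation}

In the third phase, we approximate the kernel on each block by an exponential
sum. Let $\Theta_\ell:=\{0,\dots,p_\ell\}^d$, and let
$\lagrange_0,\dots,\lagrange_{p_\ell}$ be the Lagrange polynomials for the
nodes $0,\dots,p_\ell$. We define the \emph{coupling coefficients}
\begin{equation}\label{eq:weights}
  w^{(\ell)}_{z,m}:=\bigl(\lagrange_{m_1}(\rho_\ell\partial_1)\cdots
  \lagrange_{m_d}(\rho_\ell\partial_d)P_z\bigr)(z)
  \qquad\text{for all }m\in\Theta_\ell .
\end{equation}

\begin{lemma}[Exponential sums]\label{le:exponential}
Let $(t,s)\in\Blocks_\ell$ and $z=b_\ell(t-s)$. For all $\zeta\in\bbbr^d$
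with $|\zeta|\leq\const_1b_\ell$, we have
\[
  \Bigl|f(z+\zeta)-\sum_{m\in\Theta_\ell}w^{(\ell)}_{z,m}\,
  e^{m\cdot\zeta/\rho_\ell}\Bigr|\lesssim2^{-\vartheta}|z|^{-\sigma},
  \qquad
  \sum_{m\in\Theta_\ell}|w^{(\ell)}_{z,m}|\lesssim
  (128/\kappa)^{dp_\ell}|z|^{-\sigma}.
\]
\end{lemma}
\begin{proof}
We write $p=p_\ell$ and $\rho=\rho_\ell$, and apply $\exp$ and $\log$
componentwise. For $u\in D(0,\kappa/64)$, we have
$|\rho\log(1+u)|\leq\kappa|z|/32$. By \eqref{eq:table}, the function
$F(u):=P_z(z+\rho\log(1+u))$ has modulus $\lesssim|z|^{-\sigma}$ on this
polydisc. We write its tensor Taylor polynomial of degree $p$ at $0$ in the
form $\sum_{m\in\Theta_\ell}w_m(1+u)^m$.

For $u:=e^{\zeta/\rho}-1$, \eqref{eq:local} gives $|u|\leq r\kappa/64$ with
$r:=2^{-a_\ell}/4$. Lemma~\ref{le:interpolation} implies
\[
  \Bigl|P_z(z+\zeta)-\sum_mw_me^{m\cdot\zeta/\rho}\Bigr|
  \lesssim2^{-a_\ell(p+1)}|z|^{-\sigma}\leq2^{-\vartheta}|z|^{-\sigma},
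\]
and \eqref{eq:table} allows us to replace $P_z$ by $f$.

By Cauchy's estimate, the Taylor coefficient of $u^\alpha$ has modulus
$\lesssim(64/\kappa)^{|\alpha|_1}|z|^{-\sigma}$. The moduli of the
coefficients of $u^\alpha$ in the basis $(1+u)^m$ add up to $2^{|\alpha|_1}$.
Summing over $\alpha\in\Theta_\ell$ gives the second bound for the $w_m$.

It remains to identify the $w_m$. Each term of the Taylor remainder is
divisible by some $u_\iota^{p+1}$, and hence by $\zeta_\iota^{p+1}$.
Differentiating at $\zeta=0$ gives
$\sum_mw_mm^\alpha=((\rho\partial)^\alpha P_z)(z)$ for all
$\alpha\in\Theta_\ell$. Replacing the monomials by tensor Lagrange
polynomials shows that $w_m$ is given by \eqref{eq:weights}.
\end{proof}

Since exponentials separate the variables, we introduce the \emph{basis
matrices} $V^{(\ell)}\in\bbbr^{I\times\Theta_\ell}$ and
$W^{(\ell)}\in\bbbr^{J\times\Theta_\ell}$ by
\[
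  V^{(\ell)}_{im}:=\int_\Gamma\varphi_i(x)\,
     e^{m\cdot(x-b_\ell t)/\rho_\ell}\,dx,\qquad
  W^{(\ell)}_{jm}:=\int_\Gamma\psi_j(y)\,
     e^{-m\cdot(y-b_\ell s)/\rho_\ell}\,dy,
\]
where $t$ and $s$ are the boxes on level $\ell$ containing $x_i$ and $y_j$.
We let $\widetilde G_{ij}:=G_{ij}$ in the nearfield, and
\begin{equation}\label{eq:approximation}
  \widetilde G_{ij}:=\sum_{m\in\Theta_\ell}
  V^{(\ell)}_{im}\,w^{(\ell)}_{b_\ell(t-s),m}\,W^{(\ell)}_{jm}
  \qquad\text{for all }(t,s)\in\Blocks_\ell,\ i\in I_t,\ j\in J_s.
\end{equation}
The coupling matrix of a block is thus diagonal and depends only on $\ell$
and $t-s$.

\begin{lemma}[Accuracy]\label{le:accuracy}
There are constants $\theta_*$ and $\const_{pr}$ such that $\widetilde G$ is
$\theta$-accurate. It remains so if the entries $V^{(\ell)}_{im}$ and
$W^{(\ell)}_{jm}$ are perturbed by at most
$2^{-\const_{pr}\theta}\|\varphi_i\|_1$ and
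$2^{-\const_{pr}\theta}\|\psi_j\|_1$, respectively.
\end{lemma}
\begin{proof}
In the situation of \eqref{eq:approximation}, we have
$h+|x_i-y_j|\leq|z|+2b_\ell\leq2|z|$. Integrating the first estimate of
Lemma~\ref{le:exponential} with $\zeta=x-y-z$ gives
$|G_{ij}-\widetilde G_{ij}|\lesssim2^{-\vartheta}\omega_{ij}$, with a constant
that does not depend on $\theta_*$. We choose $\theta_*$ so that the error is
at most $2^{-\theta-1}\omega_{ij}$.

By \eqref{eq:local}, $|V^{(\ell)}_{im}|\leq e^{dp_\ell}\|\varphi_i\|_1$, and
similarly for $W^{(\ell)}$. By the second estimate of
Lemma~\ref{le:exponential}, the perturbations change $\widetilde G_{ij}$ by
$\lesssim2^{-\const_{pr}\theta}(128e/\kappa)^{dp_\ell}\omega_{ij}$. Since
$p_\ell\leq\vartheta\lesssim\theta$, this is at most
$2^{-\theta-1}\omega_{ij}$ if $\const_{pr}$ is large enough.
\end{proof}

\section{Complexity estimates}
\label{se:complexity}

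A unit of storage holds a real number or an index. An operation is an
addition, subtraction, multiplication, division, comparison, or memory
access. Assumptions~\ref{as:kernel}--\ref{as:rank} are in force throughout
this section, so the table has $\Ord(k\log n)$ entries. We denote the set of
\emph{offsets} on level $\ell$ by
$\Offsets_\ell:=\{t-s:(t,s)\in\Blocks_\ell\}$.

\begin{lemma}[Size of the block structure]\label{le:counting}
\leavevmode
\begin{enumerate}
\item The nearfield has $\Ord(2^{10(d-1)a}n)$ entries.
\item The levels $\ell<\ell_{max}$ contain $\Ord(n)$ boxes and blocks in
  total.
\item $\theta^{d-1}\sum_{\ell<\ell_{max}}|\Offsets_\ell|\lesssim n^{29/30}$.
\item There are $\Ord(\log k)$ levels with $p_\ell\geq1$, and the sum of
  $|\Theta_\ell|$ over these levels is $\Ord((\theta/a)^d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $(i,j)$ is in the nearfield, then
$|x_i-y_j|\leq(R_0+1)b_0\lesssim2^{10a}h$. Assumption~\ref{as:mesh} and
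$h^{d-1}n=1$ give the first claim.

Let $(t,s)\in\Blocks_\ell$. The fathers are close and
$10a_{\ell+1}\leq11a_\ell+9$, so
\[
  |t-s|\leq(R_{\ell+1}+1)\frac{b_{\ell+1}}{b_\ell}
  \lesssim2^{10a_{\ell+1}-9a_\ell}\lesssim2^{2a_\ell}.
\]
Hence $|\Offsets_\ell|\lesssim2^{2da_\ell}$. Level $\ell$ has
$\lesssim b_\ell^{-(d-1)}=2^{-9(d-1)a_\ell}n$ boxes, and therefore
\[
  |\Blocks_\ell|\lesssim2^{(2d-9(d-1))a_\ell}n\leq2^{-5a_\ell}n .
\]
The $a_\ell$ are strictly increasing integers, so the second claim follows by
summation.

For $\ell<\ell_{max}$, we have $2^{10a_\ell}h\leq\rho_\ell<1$, which implies
$\sum_\ell|\Offsets_\ell|\lesssim h^{-d/5}=n^{d/(5(d-1))}$.
Assumption~\ref{as:rank} gives $\theta^{d-1}\lesssim n^{(d-1)/d}$. The two
exponents add up to $9/10$ for $d=2$ and to $29/30$ for $d=3$.

Finally, $p_\ell\geq1$ means $a_\ell\leq\vartheta$, and in this case
$p_\ell+1\leq2\vartheta/a_\ell$. The last claim follows from
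$a_\ell\geq(11/10)^\ell a$.
\end{proof}

By the second claim, $\Ord(n)$ indices suffice to store the fathers, the
blocks, their offsets, and the table entry assigned to each offset. We do not
store the coupling coefficients, since they can be recovered from the table
cheaply.

\begin{lemma}[Coupling coefficients]\label{le:coupling}
For a given level, offset, and first component $m_1$, all $(p_\ell+1)^{d-1}$
coefficients \eqref{eq:weights} with this first component can be computed
with $\Ord(k)$ operations and $\Ord(k)$ auxiliary storage.
\end{lemma}
\begin{proof}
Let $c_\gamma$, $\gamma\in\{0,\dots,\vartheta\}^d$, be the stored
coefficients of $P_z$. Let $L_{\mu\nu}$ be the coefficient of the $\nu$-th
power in $\lagrange_\mu$. For $\nu\leq p_\ell$ and $\nu'\leq\vartheta$, let
\[
  \Delta^{(\iota)}_{\nu\nu'}:=\nu!\binom{\nu'}{\nu}
  \Bigl(\frac{\rho_\ell}{\hat r}\Bigr)^{\nu}
  \Bigl(\frac{z_\iota-\hat z_\iota}{\hat r}\Bigr)^{\nu'-\nu}
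  \quad\text{if }\nu\leq\nu',\qquad
  \Delta^{(\iota)}_{\nu\nu'}:=0\quad\text{otherwise}.
\]
Then \eqref{eq:weights} reads
$w^{(\ell)}_{z,m}=\sum_\gamma c_\gamma
\prod_\iota(L\Delta^{(\iota)})_{m_\iota\gamma_\iota}$.

The matrices $\Delta^{(\iota)}$ can be set up in $\Ord(\theta^2)$ operations.
The same holds for $L$, by dividing the node polynomial by each of its linear
factors, and for row $m_1$ of $L\Delta^{(1)}$. Contracting $(c_\gamma)$ with
this row takes $\Ord(\theta^d)$ operations and leaves an array with
$\Ord(\theta^{d-1})$ entries. We apply $\Delta^{(\iota)}$ and then $L$ to
this array in each direction $\iota\geq2$, at a cost of $\Ord(\theta^d)$.
\end{proof}

\begin{lemma}[Matrix-vector multiplication]\label{le:mvm}
Assume that the nearfield, the table, and the integrals of the basis
functions are stored. Assume also that, on each level with $p_\ell\geq1$, the
columns of $V^{(\ell)}$ and $W^{(\ell)}$ are supplied one after the other in
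lexicographic order. Then $\widetilde G$ can be multiplied by a vector using
$\Ord(n)$ auxiliary storage and
\[
  \Ord\bigl(2^{10(d-1)a}n+(\theta/a)^dn+kn^{29/30}\bigr)
\]
operations.
\end{lemma}
\begin{proof}
Let $u\in\bbbr^J$. We initialize the result $v\in\bbbr^I$ with the nearfield
contribution. For each level with $p_\ell\geq1$ and each $m\in\Theta_\ell$,
we compute
\begin{equation}\label{eq:mvm}
  \hat u_s:=\sum_{j\in J_s}W^{(\ell)}_{jm}u_j,\qquad
  \hat v_t:=\sum_{s:\,(t,s)\in\Blocks_\ell}w^{(\ell)}_{b_\ell(t-s),m}\hat u_s,
  \qquad v_i\leftarrow v_i+V^{(\ell)}_{im}\hat v_t
\end{equation}
for all boxes $s,t$ and all $i\in I_t$. By Lemma~\ref{le:counting}, this
takes $\Ord(n)$ operations for each $m$ and $\Ord((\theta/a)^dn)$ in total.
The numbers $\hat u_s$ and $\hat v_t$ are discarded before we proceed to the
next $m$.

On the levels with $p_\ell=0$, only $m=0$ occurs, and the basis matrices
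contain the integrals of the basis functions, regardless of the level. We
obtain all $\hat u_s$ by adding from sons to fathers, and we accumulate the
$\hat v_t$ from fathers to sons. These levels therefore take $\Ord(n)$
operations altogether.

Whenever $\ell$ or $m_1$ changes, we apply Lemma~\ref{le:coupling} to every
offset in $\Offsets_\ell$ and overwrite the previous coefficients. By
Lemma~\ref{le:counting}, this requires
$\Ord(\theta^{d-1}|\Offsets_\ell|+k)=\Ord(n)$ units of storage, and the total
number of operations is
$\lesssim k\theta\sum_\ell|\Offsets_\ell|\lesssim kn^{29/30}$.
\end{proof}

For general basis functions, we store the basis matrices. For standard
boundary elements, this can be avoided.

\begin{assumption}[Piecewise polynomials]\label{as:polynomial}
There is a constant $\const_{pw}\in\bbbn$ such that the support of every
basis function consists of at most $\const_{pw}$ flat $(d-1)$-simplices with
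disjoint relative interiors, and the function is a polynomial of degree at
most $\const_{pw}$ on each of them.
\end{assumption}

\begin{lemma}[Basis matrices for piecewise polynomials]\label{le:moments}
Let Assumption~\ref{as:polynomial} hold and let $p_\ell\geq1$. Given a
description of the basis functions of size $\Ord(n)$, the columns of
$V^{(\ell)}$ and $W^{(\ell)}$ can be produced in lexicographic order, with
the precision required in Lemma~\ref{le:accuracy}, using
$\Ord(n\theta+n|\Theta_\ell|)$ operations and $\Ord(n)$ auxiliary storage.
\end{lemma}
\begin{proof}
We consider $V^{(\ell)}$. The proof for $W^{(\ell)}$ differs only in a sign.
Let $\tau$ be a simplex of $\supp\varphi_i$ with measure $|\tau|$ and
barycentric coordinates $\lambda=(\lambda_1,\dots,\lambda_d)$, and write
$\varphi_i|_\tau=\sum_{|\beta|_1=\const_{pw}}c_\beta\lambda^\beta$. We store
the vertices and the products $c_\beta|\tau|$. Equivalence of norms on the
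reference simplex gives
$\sum_\beta|c_\beta|\,|\tau|\lesssim\|\varphi_i\|_{L^1(\tau)}$.

The Hermite--Genocchi formula \cite{DB05} expresses a divided difference of
$\exp$ as
\begin{equation}\label{eq:genocchi}
  \exp[z_0,\dots,z_r]=\int\exp(\xi_0z_0+\dots+\xi_rz_r)\,d\xi_1\cdots d\xi_r,
\end{equation}
where the integral extends over $\xi_\nu\geq0$, $\xi_0+\dots+\xi_r=1$.
Collecting the variables that belong to equal nodes yields
\[
  \int_\tau\lambda^\beta e^{m\cdot(x-b_\ell t)/\rho_\ell}\,dx
  =(d-1)!\,\beta!\,|\tau|\,\exp[z_0,\dots,z_r].
\]
Here $r=\const_{pw}+d-1$, and the list of nodes contains
$m\cdot(v-b_\ell t)/\rho_\ell$ with multiplicity $\beta_\iota+1$ for the
$\iota$-th vertex $v$. By \eqref{eq:local}, $|z_\nu|\leq d\vartheta$. It
suffices to compute these divided differences with an absolute error of at
most $2^{-C\theta}$, for a suitable constant $C$.

We first separate the nodes. Let $\delta:=2^{-C'\theta}$, and replace $z_\nu$
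by $z'_\nu:=z_\nu+\nu c\delta$ with $c\in\{1,\dots,(r+1)^2\}$. For each pair
$\nu\neq\mu$, at most one value of $c$ leads to $|z'_\nu-z'_\mu|<\delta/2$.
Hence we find, in $\Ord(1)$ operations, a $c$ for which all distances are at
least $\delta/2$. By \eqref{eq:genocchi}, the divided difference changes by
$\Ord(\delta e^{d\vartheta})$, which is small enough if the constant $C'$ is
large. We can now evaluate
\[
  \exp[z'_0,\dots,z'_r]=\sum_{\nu=0}^r
  \frac{e^{z'_\nu}}{\prod_{\mu\neq\nu}(z'_\nu-z'_\mu)}
\]
in $\Ord(1)$ operations, provided that the exponentials are known with a
relative error of at most $2^{-C''\theta}$ for another constant $C''$.

We have $e^{z'_\nu}=e^{\nu c\delta}\prod_\iota E_\iota^{m_\iota}$, where
$E_\iota:=\exp((v_\iota-b_\ell t_\iota)/\rho_\ell)$ for the corresponding
vertex $v$. The arguments of the $E_\iota$ and the boundedly many numbers
$\nu c\delta$ lie in $[-1,1]$, and $m_\iota\leq\vartheta$. Taylor polynomials
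of degree $\Ord(\theta)$ therefore provide sufficient precision, at a cost of
$\Ord(n\theta)$ for the entire level. We keep the current powers
$E_\iota^{m_\iota}$ in storage. In a lexicographic step, each of them is left
unchanged, multiplied by $E_\iota$, or reset to $1$. So every column costs
$\Ord(n)$ operations.
\end{proof}

We can now state the main result.

\begin{theorem}[Total storage requirements]\label{th:total}
Let Assumptions~\ref{as:kernel}--\ref{as:rank} hold.
\begin{enumerate}
\item[(a)] There is a $\theta$-accurate approximation of $G$ that requires
  $\Ord(nk/\log^dk)$ units of storage and can be multiplied by a vector in
  $\Ord(nk/\log^dk)$ operations.
\item[(b)] If Assumption~\ref{as:polynomial} also holds, there is a
  $\theta$-accurate approximation of $G$ that requires $\Ord(n+k\log n)$
  units of storage and can be multiplied by a vector in $\Ord(nk)$
  operations.
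\end{enumerate}
In both cases, the multiplication needs $\Ord(n)$ auxiliary storage, and the
farfield depends on the kernel only through $\Ord(k\log n)$ coefficients,
which are obtained from $\Ord(k\log n)$ values of $f$.
\end{theorem}
\begin{proof}
Accuracy follows from Lemma~\ref{le:accuracy}. The farfield depends on $f$
only through the table. In both cases we store the table, the nearfield, the
block structure, and the integrals of the basis functions.

For (a), we choose $a:=\max\{1,\lfloor\log_2(\theta)/20\rfloor\}$ and also
store $V^{(\ell)}$ and $W^{(\ell)}$ for all levels with $p_\ell\geq1$. We have
$a\gtrsim\log k$ and $2^{10(d-1)a}\lesssim\theta\lesssim k/\log^dk$. By
Lemma~\ref{le:counting}, the nearfield and the basis matrices take
$\Ord(nk/\log^dk)$ units. Assumption~\ref{as:rank} gives
$\log k\lesssim\log n$, so both $k\log n$ and $kn^{29/30}$ are
$\Ord(nk/\log^dk)$. This proves the storage bound, and Lemma~\ref{le:mvm}
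gives the bound for the multiplication.

For (b), we choose $a:=1$, so that the nearfield has $\Ord(n)$ entries. We
store the description of the basis functions from Lemma~\ref{le:moments} and
generate the columns of the basis matrices when \eqref{eq:mvm} needs them. By
Lemmas~\ref{le:counting} and~\ref{le:moments}, this takes
$\Ord(n\theta\log k+nk)=\Ord(nk)$ operations over all levels.
Lemma~\ref{le:mvm} completes the proof.
\end{proof}

\begin{remark}[Length of the coefficients]\label{re:bits}
The savings do not come from packing information into long numbers. By
Cauchy's estimate, the table entries for $\hat z$ are $\Ord(|\hat z|^{-\sigma})$.
Rounding them to multiples of
$2^{-\vartheta}(\vartheta+1)^{-d}|\hat z|^{-\sigma}$ preserves
\eqref{eq:table}, so $\Ord(\theta)$ bits per entry suffice. By
Lemma~\ref{le:accuracy}, the same is true for the entries of the basis
matrices, relative to $\|\varphi_i\|_1$ and $\|\psi_j\|_1$. We do not analyse
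rounding errors during the multiplication.
\end{remark}

\begin{remark}[Double layer operators]
The normal derivative of $f(x-y)$ with respect to $y$ is
$-\sum_\iota\mathbf n_\iota(y)\,\partial_\iota f(x-y)$. By
Lemma~\ref{le:extension} and Cauchy's estimate, $\partial_\iota f$ satisfies
Assumption~\ref{as:kernel} with $\sigma+1$ in place of $\sigma$. On flat
elements, $\mathbf n_\iota\psi_j$ is piecewise polynomial if $\psi_j$ is.
Treating the farfield of these $d$ terms separately extends
Theorem~\ref{th:total} to double layer operators, with the exponent
$\sigma+1$ in Definition~\ref{de:accuracy}.
\end{remark}

\section{Lower bounds}
\label{se:lower}

We consider families of problems with matrices $G(u)$, where
$u\in[-1,1]^{U}$ for a finite set $U$. A \emph{storage scheme} consists of an
encoder, which maps $u$ to a fixed number of reals or bits, and a decoder,
which maps this code to a $\theta$-accurate approximation of $G(u)$. Both may
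be tailored to the family, and no limit is placed on their running time. An
encoder that produces reals has to be continuous, since otherwise one real
could hold all the information. The representations of \cite{BOHE22} and of
Theorem~\ref{th:total} are continuous on the families below.

\begin{lemma}[Separated families]\label{le:packing}
Let $\theta\geq4$, let $S\subseteq I\times J$, and let
$\omega_{ij}(u)\leq\bar\omega_{ij}$ for all $u$. Assume
\begin{equation}\label{eq:separation}
  \max_{(i,j)\in S}\frac{|G_{ij}(u)-G_{ij}(v)|}{\bar\omega_{ij}}
  \geq2^{-\theta/2}|u-v|\qquad\text{for all }u,v\in[-1,1]^U.
\end{equation}
Then every storage scheme needs at least $|U|$ reals or at least
$|U|\theta/4$ bits, even if it only has to reproduce the entries in $S$.
\end{lemma}
\begin{proof}
If $u$ and $v$ have the same code, \eqref{eq:separation} implies
$|u-v|\leq2\cdot2^{-\theta/2}$. By the Borsuk--Ulam theorem, a continuous map
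from the boundary of $[-1,1]^U$ into a Euclidean space of dimension less than
$|U|$ identifies two antipodal points. These have distance $2$, which is a
contradiction. For the second claim, the cube contains a grid of spacing
$4\cdot2^{-\theta/2}$ with at least $2^{(\theta/2-1)|U|}$ points, and their
codes are distinct.
\end{proof}

Our kernels are built from Gaussians. To verify Assumption~\ref{as:kernel},
we use the cone
$K:=\{\zeta\in\bbbc^d\setminus\{0\}:
\|\operatorname{Im}\zeta\|_2\leq\|\operatorname{Re}\zeta\|_2/2\}$. With
$\zeta\cdot\zeta:=\sum_\iota\zeta_\iota^2$, we have
$\operatorname{Re}(\zeta\cdot\zeta)\geq\frac35\|\zeta\|_2^2$ on $K$.

\begin{lemma}[A criterion for asymptotic smoothness]\label{le:cone}
If $f$ is entire and $|f(\zeta)|\leq M\|\zeta\|_2^{-\sigma}$ on $K$, then
Assumption~\ref{as:kernel} holds with $c_0=3$ and $\const_{as}=2^\sigma M$.
In particular, the kernels $\rho^{-\sigma}\exp(-\|z\|_2^2/\rho^2)$ satisfy it
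uniformly in $\rho>0$.
\end{lemma}
\begin{proof}
For real $z\neq0$, the disc of radius $\|z\|_2/3$ around $z$ in any
coordinate direction lies in $K$, and its points have norm at least
$2\|z\|_2/3$. Apply Cauchy's estimate on this disc. The second claim follows
because $r^\sigma e^{-3r^2/5}$ is bounded for $r>0$.
\end{proof}

In the following theorems, $\sigma\in\bbbn$ is arbitrary. The constants
$c>0$ and $\theta_0$, and the constants with which the families satisfy our
assumptions, depend only on $d$ and $\sigma$.

\begin{theorem}[Lower bound for the total storage]\label{th:lower_total}
Let $\theta\geq\theta_0$, $N\in\bbbn$, and $n=N^{d-1}\geq k$. There is a
family of problems of dimension $n$ that satisfies
Assumptions~\ref{as:kernel}--\ref{as:rank}, in which only the test functions
vary, and for which every storage scheme needs at least $c\,nk/\log^dk$ reals
or at least $c\,\theta nk/\log^dk$ bits.
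\end{theorem}
\begin{proof}
The idea is that a test function has about $(\theta/\log\theta)^d$
independent moments, all of which can be read off from its row of the matrix.
Let $p\geq2$ be an integer of order $\theta/\log\theta$, to be fixed in
Step~4, and let $q:=2p$.

\emph{Step 1: Geometry.} We have $h=1/N$. Let $\tau:=h/(q+1)$ and
$\delta:=\tau/(2q+4)$, and let $\Gamma$ be the boundary of
\[
  \{x\in(0,1)^d:x_d>\dist(x_1,\tau\bbbz)\}.
\]
The lower part of $\Gamma$ is a sawtooth with slopes $\pm1$. For
$i\in I:=J:=\{0,\dots,N-1\}^{d-1}$, let $\Gamma_i$ be the part of the
sawtooth above $h(i+[0,1]^{d-1})$. Its relative interior contains the points
\[
  x_{i,\gamma}:=\bigl(hi+\tau(\gamma_1,\dots,\gamma_{d-1}),\,0\bigr)
  +(\gamma_d+1)\,\delta\,(1,\dots,1),\qquad\gamma\in\{0,\dots,q\}^d.
\]
We call a set a \emph{layered grid} if it consists of $q+1$ layers of
constant last coordinate, each of which is a tensor grid with $q+1$ points in
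every other direction. The set $X_i$ of the points $x_{i,\gamma}$ is a
layered grid.

Let $m:=\lceil(q+1)^{1/(d-1)}\rceil$, and choose a surjective map
$\pi\colon\bbbz^{d-1}\to\{0,\dots,q\}$ that has period $m$ in each direction.
The characteristic points are $x_i:=(hi,0)$ and
$y_j:=x_{j,(0,\dots,0,\pi(j))}$. For large $\theta$, we have
\[
  m(q+1)\leq2(q+1)^{d/(d-1)}\leq k^{1/(d-1)}\leq N.
\]
So every cell $\Gamma_i$ belongs to a patch of $m(q+1)$ consecutive cells in
each horizontal direction. For each value of $\pi$, we select one residue
class modulo $m$ on which it is attained. The points $y_j$ of the patch that
belong to the selected classes form a layered grid $Y_i$.

Both $X_i$ and $Y_i$ lie in a cube $o_i+[0,H]^d$ with $H:=m(q+1)h$. We use
the coordinates $\xi=(x-o_i)/H$ and $\eta=(y-o_i)/H$ on this cube. In these
coordinates, the spacings between and within the layers are at least
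$\delta/H\geq p^{-C}$ for a constant $C$.

\emph{Step 2: Dual measures.} Each point of a layered grid has a Lagrange
polynomial of degree $q$ in each variable. It is the product of the
univariate Lagrange polynomial of its layer and the tensor Lagrange
polynomial within this layer. It has $dq$ linear factors, so the moduli of
its monomial coefficients add up to at most $(2p^C)^{dq}$.

For $\alpha\in\{0,\dots,q\}^d$, we give each point the coefficient of
$\xi^\alpha$ in its Lagrange polynomial as a weight. This defines signed
measures $\mu_{i\alpha}$ on $X_i$ and $\nu_{i\alpha}$ on $Y_i$. Since
interpolation reproduces monomials,
\begin{equation}\label{eq:dual}
  \int\xi^\gamma\,d\mu_{i\alpha}=\int\eta^\gamma\,d\nu_{i\alpha}
  =\begin{cases}1&\text{if }\gamma=\alpha,\\0&\text{otherwise}\end{cases}
  \qquad\text{for all }\gamma\in\{0,\dots,q\}^d.
\end{equation}
For a suitable constant $C_1$, the number $A:=p^{C_1p}$ bounds both $(q+1)^d$
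and the total variations of these measures.

\emph{Step 3: The kernel.} Let
\[
  \lambda:=\frac{1}{2d^2p^{1+3C_1}},\qquad\rho:=H\sqrt{2/\lambda},\qquad
  f(z):=\rho^{-\sigma}\exp(-\|z\|_2^2/\rho^2).
\]
Then $f(x-y)=\rho^{-\sigma}g(\xi)g(\eta)e^{\lambda\xi\cdot\eta}$, where
$g(\xi):=\exp(-\lambda\|\xi\|_2^2/2)\geq1/2$ on $[0,1]^d$. The measures
$\mu'_{i\alpha}:=\mu_{i\alpha}/g$ and $\nu'_{i\alpha}:=\nu_{i\alpha}/g$ have
total variation at most $2A$.

On the unit cube, $e^{\lambda\xi\cdot\eta}$ differs from
$\sum_{|\gamma|_1\leq q}\lambda^{|\gamma|_1}\xi^\gamma\eta^\gamma/\gamma!$ by
at most $(\lambda d)^{2p}$. By \eqref{eq:dual}, the matrix
\[
  M_{\beta\alpha}:=\rho^\sigma\iint f(x-y)\,
  d\mu'_{i\alpha}(x)\,d\nu'_{i\beta}(y),
  \qquad|\alpha|_1,|\beta|_1\leq p,
\]
therefore differs from $\diag(\lambda^{|\alpha|_1}/\alpha!)$ by at most
$A^2(\lambda d)^{2p}$ in each entry. The entries of this diagonal matrix are
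at least $(\lambda/p)^p$. A row has at most $A$ entries, and
$A^3(\lambda d)^{2p}=2^{-p}(\lambda/p)^p$ by the choice of $\lambda$. Hence
\begin{equation}\label{eq:dominance}
  |Mw|\geq\tfrac12(\lambda/p)^p|w|\qquad\text{for all vectors }w.
\end{equation}

\emph{Step 4: The family.} Let $U:=I\times\{\alpha:|\alpha|_1\leq p\}$. For
the moment, we admit measures as basis functions. Let $\psi_j$ be the unit
point mass at $y_j$, and let
\[
  \varphi_i:=\chi_i+\frac1{2A^2}\sum_{|\alpha|_1\leq p}
  u_{i\alpha}\mu'_{i\alpha},
\]
where $\chi_i$ is the uniform probability density on $\Gamma_i$. The total
variation of $\varphi_i$ is at most $2$, so we may take
$\bar\omega_{ij}:=2h^{-\sigma}$.

Given $u$ and $v$, choose $i$ such that $w:=(u_{i\alpha}-v_{i\alpha})_\alpha$
satisfies $|w|=|u-v|$. We have
\[
  \sum_j\nu'_{i\beta}(\{y_j\})\bigl(G_{ij}(u)-G_{ij}(v)\bigr)
  =\frac{\rho^{-\sigma}}{2A^2}\,(Mw)_\beta .
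\]
By \eqref{eq:dominance} and the bound $2A$ for the total variation, there is
a $j$ with
\[
  \frac{|G_{ij}(u)-G_{ij}(v)|}{\bar\omega_{ij}}
  \geq\frac{(h/\rho)^\sigma(\lambda/p)^p}{16A^3}\,|u-v|
  \geq p^{-C_2p}\,|u-v|
\]
for a constant $C_2\geq1$, because $\lambda$ and $h/\rho$ are bounded below
by fixed negative powers of $p$. We now fix
$p:=\lfloor\theta/(4C_2\log_2\theta)\rfloor$. Then
$p^{-C_2p}\geq2^{-\theta/4}\geq2\cdot2^{-\theta/2}$.

Finally, we replace each point mass by the uniform probability density on a
small neighbourhood of the point within its cell. The kernel is continuous,
and $G(u)-G(v)$ is a linear function of $u-v$ on a finite-dimensional space.
For sufficiently small neighbourhoods, we thus lose at most a factor of $2$,
and \eqref{eq:separation} holds with $S=I\times J$.

Assumption~\ref{as:kernel} follows from Lemma~\ref{le:cone}.
Assumption~\ref{as:mesh} holds because each cell has diameter at most $h$ in
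the maximum norm, lies below height $h$, and carries one test function and
one trial function. Since $|U|=n\binom{p+d}{d}\gtrsim nk/\log^dk$,
Lemma~\ref{le:packing} completes the proof.
\end{proof}

The next theorem concerns the part of the storage that is needed to describe
the kernel. Here we fix the surface of the unit cube, divide each face into
$N^{d-1}$ congruent cubical cells, and use their indicator functions as test
and trial functions. The characteristic points are the midpoints of the
cells. We have $n=2dN^{d-1}$, and Assumptions~\ref{as:mesh}
and~\ref{as:polynomial} hold.

\begin{theorem}[Lower bound for the farfield]\label{th:lower_far}
Let $\theta\geq\theta_0$ and $n=2dN^{d-1}\geq k^3$. For the mesh just
described, there is a family of kernels satisfying
Assumption~\ref{as:kernel} for which every storage scheme needs at least
$c\,k\log n$ reals or at least $c\,\theta k\log n$ bits. This holds even if
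only the entries with $|x_i-y_j|\geq\sqrt h$ have to be reproduced.
\end{theorem}
\begin{proof}
Let $p\geq2\sigma$ be an integer with $p\leq\theta$, to be fixed in Step~3.

\emph{Step 1: One scale.} For a real vector $w\neq0$ indexed by
$\{p+1,\dots,2p\}^d$, let
\[
  F_w(\zeta):=e^{-p\,\zeta\cdot\zeta}\sum_\alpha w_\alpha\zeta^{2\alpha},
\]
and let $F_0:=0$. There is a constant $C\geq1$, depending only on $d$, such
that
\begin{equation}\label{eq:bump}
  |F_w(\zeta)|\leq\bigl(C\min\{r,1/r\}\bigr)^p|w|
  \quad\text{for }\zeta\in K,\ r=\|\zeta\|_2,
  \qquad\max_{\bbbr^d}|F_w|\geq C^{-p}|w|.
\end{equation}
The first bound holds because the sum has $p^d\leq2^{dp}$ terms, each of
which contributes at most $(\max\{r^2,r^{4d}\}e^{-3r^2/5})^p|w|$. For the
second, recall that a polynomial of degree $4p$ in each variable that is
bounded by $1$ on $[-1,1]^d$ is bounded by $3^{4pd}$ on $D(0,1)$, by
Bernstein's growth estimate \cite[Chapter~4]{DL93}. By Cauchy's estimate, its
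coefficients obey the same bound. Moreover, the Gaussian factor is at least
$e^{-pd}$ on $[-1,1]^d$.

By \eqref{eq:bump}, the maximum of $|F_w|$ on $\bbbr^d$ is attained at a
point $z^*$ with $C^{-2}\leq\|z^*\|_2\leq C^2$. Since $F_w$ is even in each
variable, we may assume that the components of $z^*$ are non-negative.

On the cube $z^*+[-1/p,1/p]^d$, the Gaussian factor varies by at most a
constant factor, and its logarithmic derivatives are $\Ord(p)$. By Markov's
inequality \cite[Chapter~4]{DL93}, the first partial derivatives of the
polynomial factor are bounded by $16p^3$ times its maximum modulus on this
cube. Hence $|\nabla F_w|\lesssim p^3|F_w(z^*)|$ there. Consequently, there
is a constant $c_1>0$ such that $F_w$ has constant sign on
$Q_w:=z^*+c_1p^{-3}[-1,1]^d$ and
\begin{equation}\label{eq:plateau}
  |F_w(z)|\geq\tfrac12C^{-p}|w|,\qquad
  \tfrac12C^{-2}\leq\|z\|_2\leq2C^2\qquad\text{for all }z\in Q_w.
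\end{equation}

\emph{Step 2: Many scales.} Let $B:=(32C^4)^2$ and
$L:=\lfloor\frac14\log_B(1/h)\rfloor$. For $u=(u_1,\dots,u_L)$, where each
$u_\ell$ is a vector as in Step~1, we define
\[
  f_u(z):=C^{-p}\sum_{\ell=1}^LB^{\ell\sigma}F_{u_\ell}(B^\ell z).
\]
Let $|u|\leq1$, $\zeta\in K$, and $r_\ell:=B^\ell\|\zeta\|_2$. From
\eqref{eq:bump} and $p\geq\sigma+1$, we obtain
\[
  \|\zeta\|_2^\sigma\,|f_u(\zeta)|\leq\sum_\ell\min\{r_\ell,1/r_\ell\}\leq4 .
\]
By Lemma~\ref{le:cone}, these kernels satisfy Assumption~\ref{as:kernel}.

Now let $w:=u-v\neq0$, choose $\ell$ with $|w_\ell|=|w|$, and let
$Q:=B^{-\ell}Q_{w_\ell}$. We measure the terms of $f_w=f_u-f_v$ on $Q$ in
units of $C^{-p}B^{\ell\sigma}|w|$. By \eqref{eq:plateau}, the $\ell$-th term
has modulus at least $C^{-p}/2$. By \eqref{eq:bump}, \eqref{eq:plateau}, and
$p\geq2\sigma$, all other terms together contribute at most
\[
  2\sum_{\nu\geq1}B^{\sigma\nu}\bigl(2C^3B^{-\nu}\bigr)^p
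  \leq4\bigl(2C^3B^{-1/2}\bigr)^p=4(16C)^{-p}\leq C^{-p}/4 .
\]
So $f_w$ has constant sign on $Q$, and
$|f_w|\geq\frac14C^{-2p}B^{\ell\sigma}|w|$ there.

\emph{Step 3: The matrix entries.} The centre of $Q$ lies in $[0,1/2]^d$. It
can therefore be written as $x-y$, with $x$ on the face $\{x_d=1\}$ and $y$
on the face $\{y_1=0\}$. Choose cells $i$ and $j$ containing $x$ and $y$.
All points of $\supp\varphi_i-\supp\psi_j$ are within $2/N\lesssim h$ of the
centre of $Q$.

We have $B^{-\ell}\geq h^{1/4}$ and
$p^3\leq k^{3/d}\leq n^{1/d}\leq h^{-2/3}$. The half side of $Q$ is thus at
least $c_1h^{11/12}$. If $\theta_0$ is large, then $h$ is small, and we
conclude $\supp\varphi_i-\supp\psi_j\subseteq Q$. By \eqref{eq:plateau}, we
also have $|x_i-y_j|\geq B^{-\ell}/(2C^2\sqrt d)\geq\sqrt h$ for small $h$.
Since $f_w$ does not change its sign on $Q$, integration yields
\[
  \frac{|G_{ij}(u)-G_{ij}(v)|}{\omega_{ij}}
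  \geq\tfrac14C^{-2p}\bigl(2C^2\sqrt d\bigr)^{-\sigma}|u-v|.
\]
For $p:=\lfloor c_2\theta\rfloor$ with a small constant $c_2>0$ and large
$\theta$, this is at least $2^{-\theta/2}|u-v|$. The family has
$Lp^d\gtrsim k\log n$ parameters, and Lemma~\ref{le:packing} completes the
proof.
\end{proof}

\begin{remark}[Piecewise polynomials]
On the same mesh, take the kernel $h^{-\sigma}\exp(-\|z\|_2^2/h^2)$ and
multiply the $i$-th test function by $2+u_i$. The diagonal entries then
satisfy \eqref{eq:separation} for large $\theta$, so $n$ reals are necessary.
The storage bound of Theorem~\ref{th:total}(b) is therefore of optimal order
whenever $n\geq k\log k$.
\end{remark}

In summary, the worst-case storage requirements under
Assumptions~\ref{as:kernel}--\ref{as:rank} are of order $nk/\log^dk$, and
they are of order $n$ for piecewise polynomials on flat elements once
$n\geq k\log k$. The lower bounds use kernels, and in
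Theorem~\ref{th:lower_total} also surfaces, that depend on $n$ and $\theta$.
They do not exclude smaller representations for a particular operator such as
the Laplace single layer operator. Whether the upper bounds can be realized
with constants small enough for practical computations remains open.

\end{document}
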